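# Least Energy Shapes of Untwisted Flexible Strips Held by Two Aligned Robot Hands Are Euler's Elastica

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planar steering schemes for strip-like objects assume that a strip held by two robot hands stays in its bending plane. This paper proves the assumption for shapes of least energy, when the hands have equal orientation. The strip is a weightless, isotropic, non-stretchable elastic plate of any width, clamped along two parallel edges with no sideways offset. It is compared with all spatial shapes in the twist class of the straight strip, with self-crossing allowed. For every such hand position, every minimizer is a cylinder over a planar elastica. The result follows from a sharp theorem on Kirchhoff rods with equal end frames. In the same twist class, a planar untwisted shape has least energy at every hand position *if and only if the twisting stiffness is at least twice the bending stiffness.* The plate energy of a strip contains exactly this critical ratio.

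## I. Introduction

Ribbon cables, plastic ties and similar objects are attractive targets for two-handed robot manipulation, because planar theory gives their shapes in closed form. Levin, Rimon and Shapiro [1] build a steering scheme on this fact. Their hands keep equal endpoint tangents, and the object is modeled by Euler's elastica. They justify the planar model by stating that strips remain flat, and they propose to steer strips in three dimensions using parallel line contacts.

A real strip is free to twist and leave the plane, so flatness requires proof. For round cables it is false: a helix can have less energy than every planar untwisted shape, even when the cable is almost straight (Section VI). This paper determines the stiffness ratios for which planar shapes always have least energy, and shows that strips have such a ratio.

**Related work:** Local and global optimality of elastica *within the plane* were studied by Sachkov [2], Sachkov and Sachkova [3], and Miura and Wheeler [4]. In space, Maddocks [5] analyzed the second variation of planar rod equilibria, and Bretl and McCarthy [6] gave a conjugate point test for manipulation planning. Ivey and Singer [7, Theorem 6] proved that the closed figure-eight rod is stable when its ratio of twisting to bending stiffness exceeds two, and unstable when the ratio is below two. That local result, for a single shape, is the closest predecessor of this paper. It already implies that the constant two cannot be lowered. Global minimality of the straight rod under a large force is proved in [8].

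The plate model used here was derived rigorously by Friesecke, James and Müller [9]. Spatial equilibria of strips have been explored numerically and experimentally [10], [11]. I know of no earlier result that identifies the spatial minimizers of a strip for all hand positions considered here.

The proof uses several known tools. These are the integrability of Kirchhoff rods [12], Sym's formula [13], Darboux transformations [14], and Hermite's solutions of Lamé's equation [15]. It also uses the principle that any competitor with the energy of a minimizer must itself be an equilibrium, as in [3], [16].

**Paper contributions:** Theorem 1 concerns rods whose stiffness ratio is at least two, held with equal end frames. It shows that no spatial shape in the twist class of the straight rod has less energy than the best planar untwisted shape. Theorem 2 transfers this to strips of any width. Corollary 1 shows that every shape used by the steering scheme of [1] is a global minimizer among spatial strip deformations in its twist class. All results neglect gravity and contact forces. They do not exclude non-planar local minima of higher energy.

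Section II states the theorems and derives the equilibrium equations. Section III obtains necessary conditions for least energy, and Section IV shows that non-planar shapes violate them. Section V completes the proofs. Section VI gives examples. Two appendices verify the formulas used along the way.

## II. Spatial Cable Shapes as an Optimal Control Problem

Write vectors as $V=(V_\perp,V_3)\in\mathbb C\times\mathbb R$, so that
$$U\times V=\big(i(U_3V_\perp-V_3U_\perp),\ \operatorname{Im}\bar U_\perp V_\perp\big).$$
Let $[U]$ be the matrix of $V\mapsto U\times V$. A cable of length $L$ is a path of frames $R\in H^1([0,L];SO(3))$, with tangent $t=Re_3$ and system equation
$$R'=R[\Omega],\qquad \Omega=(\psi,\tau).$$
The controls are the complex curvature $\psi$ and the twist $\tau$. Put $\rho=|\psi|^2$. The normalized energy and the relative endpoint position are
$$\mathcal E_C(R)=\int_0^L(\rho+C\tau^2)\,ds,\qquad \Delta=\int_0^L t\,ds,$$
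where $C>0$ is the ratio of twisting to bending stiffness.

Hands of equal orientation impose $R(0)=R(L)=\mathrm{Id}$. Such loops fall into two homotopy classes. The *untwisted class* $\mathcal L$ consists of the contractible loops, which are those whose lift to $SU(2)$ closes. A cable that starts straight remains in $\mathcal L$ while the hands keep equal orientation.

A shape is **flat** if $R(s)$ is a rotation about a fixed axis orthogonal to $e_3$, by an angle $\phi(s)$ with $\phi(0)=\phi(L)=0$. The least energy of a flat shape is
$$\mathcal E_{\rm pl}(\Delta)=\min\Big\{\int_0^L\phi'^2\,ds:\ \phi(0)=\phi(L)=0,\ \int_0^Le^{i\phi}ds=\Delta_3+i|\Delta_\perp|\Big\}.$$
This is the planar problem of [1].

**Theorem 1 [Cables]:** *(a) Let $C\ge2$. Every $R\in\mathcal L$ with $|\Delta|<L$ satisfies*
$$\mathcal E_C(R)\ge\mathcal E_{\rm pl}(\Delta).$$
*If $\Delta_\perp\neq0$, equality holds only for flat shapes.*

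*(b) For each $C<2$, the inequality fails for some $R\in\mathcal L$ with $\Delta=0$.*

A *strip* of width $w$ is a map $\Gamma\in W^{2,2}((0,L)\times(0,w);\mathbb R^3)$ with $\nabla\Gamma^T\nabla\Gamma=\mathrm{Id}$. For an isotropic material its energy is a constant multiple of $\mathcal W=\iint|\nabla^2\Gamma|^2$. In coordinates $(s,\eta)$, its frame $R$ has columns $\Gamma_\eta,\ \Gamma_s\times\Gamma_\eta,\ \Gamma_s$. The hands impose
$$\Gamma(0,\eta)=\eta e_1,\qquad\Gamma(L,\eta)=\Delta+\eta e_1,\qquad R(0,\eta)=R(L,\eta)=\mathrm{Id}. \tag{1}$$
The strip is in the untwisted class if $R(\cdot,\eta)\in\mathcal L$ for almost every $\eta$.

**Theorem 2 [Strips]:** *Let $w>0$, $|\Delta|<L$ and $\Delta\cdot e_1=0$. Among strips in the untwisted class that satisfy (1), the minimum of $\mathcal W$ is $w\,\mathcal E_{\rm pl}(\Delta)$. Every minimizer is a cylinder $\Gamma=\gamma(s)+\eta e_1$ over a planar elastica $\gamma$.*

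**The relaxed problem:** The proof replaces the endpoint constraint by two inequalities, which fix the signs of the co-states. Given $|\delta|<d<L$, consider
$$\text{minimize }\mathcal E_2\text{ over }\mathcal L\quad\text{subject to}\quad\Delta_3\le\delta,\quad|\Delta|\le d. \tag{2}$$
Whenever it is feasible, this problem has a minimizer, by weak compactness in $H^1$. From here through Section IV, $R$ denotes any minimizer of (2).

Multiplying $R$ on the right by $\exp(4\pi js[e_3]/L)$, $j\in\mathbb Z$, preserves $t$ and the class $\mathcal L$. Reflecting the cable in a plane through $e_3$ reverses $\tau$. The twist is shown below to be constant, so we may assume
$$\chi:=\tau L/2\in[0,\pi]. \tag{3}$$

**The equilibrium equations:** A variation $e^{\varepsilon[\omega]}R$ changes $\Delta$ at the rate $\int\omega\times t$. This rate can be any vector, since $t$ is not constant. If both constraints are active then $\Delta_\perp\ne0$, so their gradients are independent. Hence there are multipliers $\alpha,\beta\ge0$, vanishing for inactive constraints, such that $R$ is critical for
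$$\Lambda=\tfrac12\mathcal E_2+\alpha\Delta_3+\tfrac12\beta|\Delta|^2.$$
With $M=R(\psi,2\tau)$, this means
$$M'+t\times n=0,\qquad n=-\alpha e_3-\beta\Delta. \tag{4}$$
Thus $R$ is smooth.

In the moving frame, (4) says that $\tau$ is constant and $(R^Tn)_\perp=i(\psi'-i\tau\psi)$. Constancy of $n$ then gives $n\cdot t=\tau^2+h-\rho/2$ for a constant $h$, and
$$\psi''=(h-\rho/2)\,\psi. \tag{5}$$
The coefficients in (5) are real because $C=2$. Consequently
$$c=\operatorname{Im}\bar\psi\psi'$$
is constant.

For a real parameter $\zeta$ define
$$f=\psi'-i\zeta\psi,\qquad T=\zeta^2+h-\rho/2,\qquad N=(if,T),\qquad\Omega_\zeta=(\psi,\zeta).$$
Equation (5) gives
$$N'=N\times\Omega_\zeta,\qquad f'=T\psi-i\zeta f,\qquad\bar\psi f=\tfrac12\rho'-i(\zeta\rho-c). \tag{6}$$
In particular $W=|N|$ is independent of $s$. Also,
$$RN=n+(\zeta-\tau)M+(\zeta-\tau)^2t. \tag{7}$$
At $\zeta=\tau$, the equal end frames give $f(0)=f(L)=i\beta\Delta_\perp$ and $\rho(0)=\rho(L)$. Integrating (4) gives $\psi(L)-\psi(0)=-i\alpha\Delta_\perp$.

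**Lemma 1 [No helices]:** *The function $\rho$ is not constant.*

**Proof:** Scale to $L=1$ and suppose $\rho$ is constant. Then $\rho>0$ and $(\arg\psi)'=c/\rho$ is constant. So $t$ runs uniformly $j\ge1$ times around a circle of the sphere. Write $|\Delta|=1-x$ with $0<x\le1$. Then $\Delta_3=|\Delta|^2$ and $\rho=4\pi^2j^2x(2-x)$.

If $j=1$, then $R=e^{2\pi s[e]}e^{\theta s[e_3]}$ for a unit vector $e$ with $|e\cdot e_3|=1-x$. Membership in $\mathcal L$ forces $\theta\in2\pi+4\pi\mathbb Z$. Thus $|\tau|=|2\pi e\cdot e_3+\theta|\ge2\pi x$, and
$$\mathcal E_2\ge4\pi^2(2x+x^2).$$
If $j\ge2$, the bending term alone exceeds this bound.

Compare with the flat shapes $\phi=A\sin(2\pi s+s_0)-A\sin s_0$. Choose $A$, no larger than the first zero of the Bessel function $J_0$, with $J_0(A)=1-x$. These shapes have $|\Delta|=1-x$. Their $\Delta_3$ has average $(1-x)^2$ over $s_0$, so one of them is feasible. Its energy is $8\pi^2z$, where $z=A^2/4<3/2$.

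The alternating series for $J_0$ gives $x\ge z(1-z/4+z^2/40)$. Therefore
$$2x+x^2-2z\ge z^2\big[(1-z/4+z^2/40)^2+z/20-1/2\big].$$
The bracket decreases on $[0,3/2]$ and exceeds $0.03$ at $z=3/2$. The flat shape thus has less energy, a contradiction. $\square$

If $n=0$ then $\rho$ is constant. So each minimizer has one of three types.

* **Type I:** $\alpha=0<\beta$. Then $|\Delta|=d$, and $\psi$ is $L$-periodic.
* **Type II:** $\alpha,\beta>0$. Both constraints are active. The identity $|\psi(0)|=|\psi(L)|$ gives
$$\rho'(0)=-\rho'(L)=\alpha\beta|\Delta_\perp|^2>0. \tag{8}$$
* **Type III:** $\beta=0<\alpha$. Then $\Delta_3=\delta$, and $\psi'=i\tau\psi$ at both ends.

## III. Necessary Conditions for Least Energy

This section studies the cables that have the same curvature $\psi$ but a different twist $\zeta$. Their endpoint tangents will determine how many times $\rho$ oscillates.

Set $\widehat V=\begin{pmatrix}V_3&\bar V_\perp\\V_\perp&-V_3\end{pmatrix}$, and extend $\widehat\Omega_\zeta$ and $\widehat N$ polynomially to complex $\zeta$. Define $\Phi(s,\zeta)$ by
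$$\Phi'=-\tfrac i2\Phi\,\widehat\Omega_\zeta,\qquad\Phi(0,\zeta)=\mathrm{Id},\qquad\Phi(L,\zeta)=\begin{pmatrix}a&-b^*\\b&a^*\end{pmatrix}.$$
Here $a,b$ are entire functions and $g^*(\zeta)=\overline{g(\bar\zeta)}$.

For real $\zeta$, $\Phi$ lifts the frame path $R_\zeta$ with control $\Omega_\zeta$. Let $t_\zeta$ and $\Delta_\zeta$ be its tangent and endpoint position. Variation of constants gives Sym's formula
$$\partial_\zeta\Phi(L,\zeta)\,\Phi(L,\zeta)^{-1}=-\tfrac i2\widehat\Delta_\zeta. \tag{9}$$
Moreover $|t_\zeta(L)-e_3|=2|b|$ and $\Phi(L,\tau)=\mathrm{Id}$.

By (6), $\Phi(s)\widehat N(s)=\widehat N(0)\Phi(s)$. Since $\rho(0)=\rho(L)$, the upper left entry at $s=L$ gives
$$f_0^*\,b=f_L\,b^*, \tag{10}$$
where $f_0=f(0,\zeta)$ and $f_L=f(L,\zeta)$ are nonzero polynomials of degree at most one.

In Type I, $\Phi(L,\zeta)$ commutes with $\widehat N(0,\zeta)$. This traceless matrix never vanishes, since otherwise $T\equiv0$, contrary to Lemma 1. Hence
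$$\Phi(L,\zeta)=A(\zeta)\,\mathrm{Id}-iS(\zeta)\widehat N(0,\zeta),\qquad b=Sf_0, \tag{11}$$
with $A,S$ entire and real on the real axis. Shifting the start point along the periodic $\psi$ conjugates (11), so it does not change $S$. At a real zero of $S$ we have $\Phi(L,\zeta)=\pm\mathrm{Id}$, and $\Delta_\zeta$ is parallel to $N(0,\zeta)$ by (9).

Define the **nodes** and their **weights** as follows.

* In Type I the nodes are the real zeros of $S$, and $q(\zeta)=N(0,\zeta)\cdot\Delta_\zeta=\int_0^LT\,ds$.
* In Type II the nodes are the real zeros of $b$, and $q(\zeta)=N(0,\zeta)_\perp\cdot(\Delta_\zeta)_\perp$.

In both types $\tau$ is a node, and $q(\tau)<0$ by (4). Equation (9) at $\zeta=\tau$ shows that $b\not\equiv0$.

**Lemma 2 [Real zeros]:** *In Type I all zeros of $S$ are real. In Type II all zeros of $b$ are real.*

**Proof:** The zeros in question are symmetric under conjugation. This is clear for $S$. In Type II, (6) and (8) show that $f_0^*$ and $f_L$ have the same root, so $b/b^*$ is constant by (10).

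Suppose then that $b(\zeta_0)=b(\bar\zeta_0)=0$ with $\zeta_0\notin\mathbb R$. Appendix B constructs two curvatures $\psi_\pm$, with the same $L^2$ norm as $\psi$, for which
$$a_\pm=a,\qquad b_\pm=b\cdot\Big(\frac{\zeta-\bar\zeta_0}{\zeta-\zeta_0}\Big)^{\pm1}.$$
With twist $\tau$ they define shapes in $\mathcal L$. By (9), their endpoint positions are rotations of $\Delta$ about $e_3$. Both shapes therefore minimize (2), and both satisfy their own version of (10).

Thus $b_+/b_+^*$ and $b_-/b_-^*$ are rational functions of degree at most one. But their quotient has degree four, which is impossible. $\square$

The next lemma uses the second variation. The control of $e^{\varepsilon[\omega]}R$ is
$$\Omega+R^T\big(\varepsilon\omega'-\tfrac12\varepsilon^2\omega\times\omega'\big)+O(\varepsilon^3).$$
For any $C$, with $M=R(\psi,C\tau)$, the second derivative of $\frac12\mathcal E_C-n\cdot\Delta$ is therefore
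$$Q(\omega)=\int_0^L\Big(|\omega'|^2+(C-1)(\omega'\cdot t)^2-M\cdot(\omega\times\omega')-n\cdot\big(\omega\times(\omega\times t)\big)\Big)ds. \tag{12}$$

**Lemma 3 [Node signs]:** *In Types I and II, every node $\zeta\ne\tau$ has $q(\zeta)>0$.*

**Proof:** Choose a unit vector $v_0$ that is not parallel to $N(0,\zeta)$. In Type II take $v_0=e_3$, which is allowed because $\rho'(0)\ne0$ implies $f_0\ne0$. In Type I take $v_0$ in a plane containing $e_3$ and $\Delta$.

Put $v=R_\zeta^Tv_0$, $\omega=Rv$ and $\mu=\tau-\zeta$. Then
$$\omega(0)=\omega(L)=v_0,\qquad\omega'=\mu\,t\times\omega,\qquad\int_0^L\omega\times t\,ds=0.$$
The shapes $e^{-\varepsilon[v_0]}e^{\varepsilon[\omega]}R$ lie in $\mathcal L$. They change $\Delta$ at the rate $-v_0\times\Delta$, so they preserve $\Delta_3$ and $|\Delta|$ to first order. The constant rotation $e^{-\varepsilon[v_0]}$ does not affect $\Lambda$, because either $v_0=e_3$ or $\alpha=0$. The second order necessary condition thus gives $Q(\omega)\ge0$.

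By (12) and (7),
$$Q(\omega)=\int_0^L(n-\mu M+\mu^2t)\cdot\big(t-(\omega\cdot t)\omega\big)ds=N(0,\zeta)\cdot\big(\Delta_\zeta-(v_0\cdot\Delta_\zeta)v_0\big).$$
In both types this is a positive multiple of $q(\zeta)$.

Suppose $Q(\omega)=0$. The variation then lies in the kernel of the nonnegative constrained Hessian. It therefore solves the linearization of (4), with a constant change of $n$. Hence it solves the linearization of (5), with a constant change $\dot h$ of $h$.

The changes of the controls are $\dot\psi=i\mu v_\perp$ and $\dot\tau=0$. From $v'=v\times\Omega_\zeta$ we obtain
$$\dot\rho=2\mu v_3',\qquad v_\perp''=iv_3'\psi+ifv_3-\zeta^2v_\perp.$$
The linearized equation reduces to $Z_\perp=\kappa\psi$, where $Z=v\times N$ and $\kappa=\dot h/\mu$ is real.

Since $Z'=Z\times\Omega_\zeta$, it follows that $\kappa\psi'=i(Z_3-\zeta\kappa)\psi$. Hence $\kappa\rho'=0$, so $\kappa=0$ and then $Z=0$. This contradicts the choice of $v_0$. $\square$

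**Lemma 4 [Zero count]:** *Let $\psi$ solve (5) with $c\ne0$, $\rho(0)=\rho(L)$ and $\rho'(0)\ne0$. Suppose that $N(0,\zeta)_\perp\cdot(\Delta_\zeta)_\perp$ is nonzero at every real zero of $b$, and is negative at $\nu_-$ of them. Let $b$ have $\nu_c$ non-real zeros, counted with multiplicity. Then the number $\nu$ of zeros of $\rho'$ in $(0,L)$ is*
$$\nu=1+\nu_c+2\nu_-.$$

**Proof:** Here $\rho>0$. By (6), $|f_0|=|f_L|>0$ for all real $\zeta$, and $\rho'(L)\neq0$. The vectors $t_\zeta(0)$ and $t_\zeta(L)$ make the same angle with the axis $N(0,\zeta)$. Let $2p(\zeta)$ be a smooth choice of their azimuth difference about this axis. Then
$$|b|=|f_0|\,|\sin p|/W.$$
At a real zero of $b$, (9) gives $\partial_\zeta t_\zeta(L)=\Delta_\zeta\times e_3$. Therefore
$$2p'=W\,N(0,\zeta)_\perp\cdot(\Delta_\zeta)_\perp/|f_0|^2.$$
So all real zeros are simple, and $p$ crosses $\pi\mathbb Z$ downward exactly $\nu_-$ times.

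When $f(\cdot,\zeta)$ has no zero, the total azimuth swept by $t_\zeta$ is
$$\Xi(\zeta)=\int_0^L\frac{W(\zeta\rho-c)}{|f|^2}ds=\int_0^L\frac{W\rho\,(\zeta\rho-c)}{\rho'^2/4+(\zeta\rho-c)^2}ds\equiv2p\pmod{2\pi}.$$
The function $f$ vanishes exactly at the points $(s_0,\zeta_0)$ with $\rho'(s_0)=0$ and $\zeta_0=c/\rho(s_0)$. At such a point $|\rho''|=2W\rho$, by (6).

Near this point, split $\zeta\rho-c$ in the numerator into $(\zeta-\zeta_0)\rho(s_0)$ and a remainder of order $(s-s_0)^2$. The remainder contributes a bounded integrand. The first part contributes a Poisson kernel whose mass tends to $\pi\operatorname{sign}(\zeta-\zeta_0)$. Thus each zero of $\rho'$ contributes one jump of $+2\pi$ to $\Xi$.

As $\zeta\to\pm\infty$ we have $\Xi=\zeta L+c\int\rho^{-1}+o(1)$. Hence, for $\zeta_\pm\to\pm\infty$,
$$p(\zeta_+)-p(\zeta_-)=\tfrac12(\zeta_+-\zeta_-)L-\pi\nu+o(1). \tag{13}$$

On the other hand, integrating the equation for $\Phi$ by parts gives the standard estimate
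$$2\zeta b=\psi(0)e^{-i\zeta L/2}-\psi(L)e^{i\zeta L/2}+O\big(|\zeta|^{-1}e^{|\operatorname{Im}\zeta|L/2}\big).$$
The main term is a nonzero multiple of $\sin(\zeta L/2+\theta)$, with $\theta$ real. Choose $\zeta_\pm$ where this sine has modulus one, and put $m=(\zeta_+-\zeta_-)L/2\pi$.

By Rouché's theorem, $b$ has $m-1$ zeros in a tall rectangle with sides through $\zeta_\pm$. Also $|\sin p(\zeta_\pm)|\to1$. So by (13), upward crossings outnumber downward crossings by $m-\nu$. Therefore $m-1=(m-\nu)+2\nu_-+\nu_c$. $\square$

## IV. Exclusion of Non-Planar Cable Shapes

**Proposition 1:** *Every minimizer of (2) is flat. In Type I, $\phi$ is periodic and $t$ points along $\Delta$ at some point. In Type III, one may take $0\le\phi<\pi$.*

The proof occupies this section.

**A reduction in Type III:** Here $\psi(0)\ne0$ and $c=\tau\rho(0)$. Whenever $t(s)=e_3$, we have $\rho(s)=\rho(0)$ and $\psi'=i\tau\psi$. The solution of (5) then restarts, up to a constant phase. Thus $t$ consists of congruent loops based at $e_3$.

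Suppose there are at least two loops. Rotating them independently about $e_3$ preserves the energy, $\Delta_3$ and the class $\mathcal L$. Their transverse displacements have equal length, so some choice of angles gives $\Delta_\perp=0$. An open set of choices is therefore feasible. Some of these choices give a minimizer with discontinuous $\psi$, which is impossible. Hence $t\ne e_3$ on $(0,L)$.

**The case $c=0$:** Now $\psi$ is real up to a constant phase. In Type III, $\tau=0$ at once. In Types I and II, the cables with twists $\zeta$ and $-\zeta$ are mirror images. So $-\tau$ is a node with $q(-\tau)=q(\tau)<0$, and Lemma 3 gives $\tau=0$.

Thus $R$ is a rotation by an angle $\phi$ about a fixed axis orthogonal to $e_3$, with $\phi(0)=0$ and $\phi(L)\in4\pi\mathbb Z$. By (4), $t$ moves as a pendulum whose lowest position is in the direction of $-n$.

A rotating pendulum would make at least two whole revolutions. Each type rules this out.

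* In Type I, $n\cdot\Delta<0$. A rotating pendulum moves more slowly on its upper half, which gives $n\cdot\Delta>0$.
* In Type II, whole revolutions give $\rho'(0)=\rho'(L)$, contrary to (8).
* In Type III, $t$ would return to $e_3$ inside $(0,L)$.

So the range of $\phi$ is shorter than $2\pi$, and $\phi(L)=0$. In Type I the periodic oscillation passes through the lowest position, which is the direction of $\Delta$. In Type III it is a single swing to one side. This proves the proposition when $c=0$.

From now on assume $c\neq0$. We derive a contradiction in each type.

**Elliptic coordinates:** Evaluate $f,T,W$ at $\zeta=\tau$, and extend $\psi$ to all $s$ by (5). Define a function $\sigma(s)$ and constants $\lambda_1,\lambda_2,\lambda_3$, up to a common additive constant, by
$$\rho=4(\sigma-\lambda_3),\qquad X:=\sigma-\lambda_1=\tfrac12(W-T),\qquad Y:=\lambda_2-\sigma=\tfrac12(W+T).$$
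Then $X,Y\ge0$, $X+Y=W$, $T=Y-X$ and $|f|^2=4XY$. Put
$$\ell(\lambda)=\tau(\lambda-\lambda_3)-c/4,\qquad P(\lambda)=(\lambda-\lambda_1)(\lambda-\lambda_2)(\lambda-\lambda_3)+\ell(\lambda)^2.$$
The last identity in (6) becomes $\bar\psi f=2\sigma'-4i\ell(\sigma)$. Taking absolute values gives $\sigma'^2=-4P(\sigma)$.

Since $P(\lambda_3)>0$, $\sigma>\lambda_3$ and $\sigma$ is not constant, $P$ has three simple roots. Choose the additive constant and the unit of length so that
$$P(\lambda)=\lambda(\lambda-k'^2)(\lambda-1),\qquad k'^2=1-k^2,\quad0<k<1.$$
Then $\sigma$ is a translate of $\operatorname{dn}^2(s,k)$. It has period $2K$ and range $[k'^2,1]$, where $K,E$ denote the complete elliptic integrals. Moreover,
$$0<\lambda_3<k'^2,\qquad0\le\lambda_1\le k'^2,\qquad\lambda_2\ge1.$$
Set $y_1=-\ell(\lambda_1)$ and $y_2=\ell(\lambda_2)$. Then
$$y_j^2=P(\lambda_j),\qquad y_1+y_2=\tau W,\qquad\ell(\sigma)=\tau X-y_1=y_2-\tau Y.$$
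Appendix A proves the bounds
$$\int_0^{2K}\frac{\sqrt{P(\lambda)}}{|\sigma-\lambda|}ds\ \begin{cases}<\pi,&0<\lambda<k'^2,\\>\pi,&\lambda>1.\end{cases} \tag{14}$$

**The closing conditions:** Let $z(0)$ be a unit eigenvector of $\widehat n$ with eigenvalue $-W$, and put $z=\Phi(s,\tau)^{-1}z(0)$. Then $z'=\frac i2\widehat\Omega z$ and $\widehat Nz=-Wz$. These equations give
$$|z_1|^2=\frac XW,\quad|z_2|^2=\frac YW,\quad(\arg z_1)'=\frac{y_1}X-\frac\tau2,\quad(\arg z_2)'=\frac\tau2-\frac{y_2}Y.$$
Since $z(L)=z(0)$, we obtain
$$\chi_1:=\int_0^L\frac{y_1}Xds\equiv\chi,\qquad\chi_2:=\int_0^L\frac{y_2}Yds\equiv\chi\pmod{2\pi}. \tag{15}$$
Each congruence holds provided its denominator has no zero.

**Type I is impossible.** Shift the start point so that $\rho'(0)\ne0$. This changes neither $S$ nor the weights. By (11) and Lemmas 2 and 3, Lemma 4 applies with $\nu_c=\nu_-=1$. The one non-real zero is the root of $f_0$. Thus $\nu=4$ and $L=4K$.

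The phase of $\psi$ changes monotonically, at the rate $|c|/\rho=\sqrt{P(\lambda_3)}/(\sigma-\lambda_3)$. By (14) its total change has size in $(0,2\pi)$. This contradicts $\psi(L)=\psi(0)$.

**Type III is impossible.** The cable runs between consecutive maxima of $\sigma$, so $L=2K$. Here $\tau>0$ and $y_2=0$, so $y_1=\tau W>0$. Equations (3), (14) and (15) give $\chi_1=\chi$. But $X\le W$ gives $\chi_1\ge\tau L=2\chi>0$.

**Type II is impossible.** Lemma 4 gives $\nu=3$. By (8), $\sigma$ passes through a maximum, a minimum and a maximum. Hence $2K<L<4K$. Write $\sigma_e=\sigma(0)=\sigma(L)$ and $\xi=\sigma'(0)=-\sigma'(L)>0$. Define
$$I(\lambda)=\int_0^L|\sigma-\lambda|\,ds-\frac{\xi}{|\sigma_e-\lambda|}.$$
This function strictly decreases on $[0,k'^2]$ and strictly increases on $[1,\infty)$. By (4) and (8),
$$I(\lambda_2)-I(\lambda_1)=\int_0^LT\,ds+\frac{\rho'(0)T(0)}{|f(0)|^2}=n\cdot\Delta+\frac\alpha\beta n_3=-\frac{|n|^2}\beta<0. \tag{16}$$

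*Step 1: the phases.* Suppose $y_2\le0$, so that $y_1\ge\tau W\ge0$. If $y_1=0$, then $\ell\equiv0$ and $c=0$. If $y_1>0$, then $0<\chi_1<2\pi$, so $\chi_1=\chi$, whereas $\chi_1\ge y_1L/W\ge2\chi$. Both are impossible, so $y_2>0$.

Also $\lambda_1>0$. Otherwise $y_1=0$, and (15) gives $\tau=0$ and then $y_2=0$.

If $\lambda_1=k'^2$, then $y_1=0$ and $z_1$ has one simple zero. In that case (15) holds with $\chi_1:=\pi$.

Use the coordinate $du=d\lambda/(2\sqrt P)$, measured from $0$ on $[0,k'^2]$ and from $1$ on $[1,\infty)$. Let $u_j>0$ correspond to $\lambda_j$. Appendix A shows that, on the respective intervals,
$$|\chi_1|=\int_0^{u_1}I\,du,\qquad\chi_2-2\pi=\int_0^{u_2}I\,du. \tag{17}$$
By (14), $0<|\chi_1|<2\pi$ and $\chi_2>\pi$. Hence (3) and (15) give $\chi_2-2\pi\ge\chi\ge0$. Together with (16) and (17), this yields
$$0<I(\lambda_2)<I(\lambda_1). \tag{18}$$

*Step 2: the case $y_1\ge0$.* Here $\chi_1=\chi$. Monotonicity of $I$ gives
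$$u_1I(\lambda_1)\le\chi\le\chi_2-2\pi\le u_2I(\lambda_2).$$
So $u_1<u_2$, by (18).

Keep $P$ fixed, and let $\bar\sigma$ be the mean of $\sigma$ on $[0,L]$. Regard $u_1,u_2$ as free variables, with $y_j=\sqrt{P(\lambda_j)}$, and set
$$G=\frac{y_1+y_2}{\lambda_2-\lambda_1}-\int_0^{u_1}(\bar\sigma-\lambda)\,du-\int_0^{u_2}(\lambda-\bar\sigma)\,du.$$
Let $\ell$ be the line through $(\lambda_1,-y_1)$ and $(\lambda_2,y_2)$, and let $\lambda_3$ be the third root of $P-\ell^2$. Since $P-\ell^2<0$ on $(k'^2,1)$, we have $\lambda_3\le k'^2<\bar\sigma$.

We have $d\lambda/du=2y$ and $dy/du=P'(\lambda)$. So the $u_j$-derivative of the first term of $G$ is $(P-\ell^2)'(\lambda_j)/(\lambda_2-\lambda_1)$. This equals $\lambda_3-\lambda_1$ for $j=1$, and $\lambda_2-\lambda_3$ for $j=2$. Therefore
$$\partial G/\partial u_2=-\partial G/\partial u_1=\bar\sigma-\lambda_3>0.$$
As $G(0,0)=0$, the function $G$ vanishes on the diagonal and is positive for $u_1<u_2$.

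For the actual cable, the first term of $G$ is $\tau$. Using $I<L|\bar\sigma-\lambda|$ and (17), we obtain
$$2\chi=\tau L>\chi_1+(\chi_2-2\pi)\ge2\chi,$$
a contradiction.

*Step 3: the case $y_1<0$.* Here $\chi_1=\chi-2\pi$. We first need two upper bounds. The ratio $I(\lambda)/(\lambda-k'^2)$ increases on $[1,\infty)$, and
$$\int_1^{\lambda_2}\frac{\lambda-k'^2}{2\sqrt P}d\lambda\le\sqrt{\frac{(\lambda_2-k'^2)(\lambda_2-1)}{\lambda_2}}\le\frac{\lambda_2-k'^2}{1+k}.$$
The last inequality is equivalent to $(\lambda_2-1-k)^2\ge0$. Hence
$$\chi_2-2\pi\le\frac{I(\lambda_2)}{1+k}<\frac{I(\lambda_1)}{1+k}. \tag{19}$$

The cable consists of one period of $\sigma$ and two end arcs that start at maxima and are shorter than $K$. So a decreasing function of $\sigma$ has mean on $[0,L]$ at most equal to its mean over a period. Appendix A gives $I(0)=\int_0^Lk'^2/\sigma$, and the period mean of $k'^2/\sigma$ is $E/K$. Thus
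$$I(\lambda_1)\le I(0)-L\lambda_1\le L(E/K-\lambda_1). \tag{20}$$
In particular $\chi_2-2\pi<4E<2\pi$, so $\chi_2=\chi+2\pi$.

By (6), $(\arg f)'=\tau-y_1/X-y_2/Y$. The total change of $\arg f$ is therefore $2\chi-\chi_1-\chi_2=0$. Since $\ell>0$ on $[\lambda_1,\lambda_2]$, the point $\bar\psi f=2\sigma'-4i\ell(\sigma)$ stays in the lower half-plane. It moves from the right quadrant to the left quadrant, so its argument has a net decrease. Hence $\arg\psi$ increases, and $c>0$.

It follows that $\ell(0)<0$, so $\ell(\lambda)/\lambda$ increases for $\lambda>0$. Now
$$P(\lambda)/\lambda^2=\lambda+k'^2/\lambda-1-k'^2.$$
Comparing its values at $\lambda_1$ and $\lambda_2$ gives
$$\lambda_1\lambda_2>k'^2,\qquad\lambda_1+\lambda_2>\lambda_1+k'^2/\lambda_1>1+k'^2. \tag{21}$$
If $\lambda_1+\lambda_2\ge2$, then $T\ge0$ everywhere, contrary to (16). So $\lambda_1(2-\lambda_1)>k'^2$, which gives
$$\lambda_1>1-k. \tag{22}$$

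The formula for $I(0)$ also lets us write
$$I(\lambda_2)-I(\lambda_1)=\int_0^L\Big(\lambda_1+\lambda_2-\sigma-\frac{k'^2}\sigma\Big)ds+\frac{\xi\,(\lambda_1\lambda_2-\sigma_e^2)}{\sigma_eX(0)Y(0)}.$$
The integrand is positive by (21), since $\sigma+k'^2/\sigma\le1+k'^2$. By (16) the last term is negative. Hence $\sigma_e>k'=\operatorname{dn}^2(K/2)$. Each end arc is thus shorter than $K/2$, and $L<3K$.

Apply the comparison of means to $|y_1|/X$, and use (14). This gives $|\chi_1|<3\pi/2$, so $\chi>\pi/2$. On the other hand, (19), (20) and (22) give
$$\chi<\frac{3\,(E-(1-k)K)}{1+k}\le\frac32<\frac\pi2,$$
where the middle inequality is proved in Appendix A. This contradiction completes the proof of Proposition 1. $\square$

## V. Least Energy Shapes of Cables and Strips

**Proof of Theorem 1(a):** Since $\mathcal E_C\ge\mathcal E_2$, it suffices to take $C=2$. Let $R\in\mathcal L$ have $\Delta_3=\delta$, $|\Delta|=d$ and $|\Delta_\perp|=r$. Assume first that $r>0$. By Proposition 1, problem (2) has a flat minimizer $\phi$, with energy $m\le\mathcal E_2(R)$.

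In Type II both constraints are active, so $\mathcal E_{\rm pl}(\Delta)\le m$.

In Type I, consider the flat shapes $\phi(s+s_0)-\phi(s_0)$. All have energy $m$ and endpoint distance $d$. Their third endpoint coordinate varies continuously from a value at most $\delta$ to the value $d$. So it equals $\delta$ for some $s_0$, and again $\mathcal E_{\rm pl}(\Delta)\le m$.

In Type III, let $\vartheta\in[0,\pi]$ be the angle between $e_3$ and the tangent of $R$. Then $\vartheta'^2\le\rho$, and
$$\int\cos\phi=\int\cos\vartheta=\delta,\qquad\int\sin\phi\le r\le\int\sin\vartheta.$$
For $0\le\varepsilon\le1$ define $\phi_\varepsilon\in[0,\pi]$ by $\cos\phi_\varepsilon=(1-\varepsilon)\cos\phi+\varepsilon\cos\vartheta$.

The number $\sin(\phi_\varepsilon/2)$ is the length of the vector $\big(\sqrt{1-\varepsilon}\sin\frac\phi2,\ \sqrt\varepsilon\sin\frac\vartheta2\big)$, and likewise for the cosine. The length of a vector changes no faster than the vector does, so
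$$\phi_\varepsilon'^2\le(1-\varepsilon)\phi'^2+\varepsilon\vartheta'^2.$$
For some $\varepsilon$ we have $\int\sin\phi_\varepsilon=r$. Hence
$$\mathcal E_{\rm pl}(\Delta)\le(1-\varepsilon)m+\varepsilon\int\vartheta'^2\le\mathcal E_2(R).$$

Suppose $\mathcal E_2(R)=\mathcal E_{\rm pl}(\Delta)$. If $m=\mathcal E_2(R)$, then $R$ minimizes (2) and is flat. Otherwise we are in Type III with $\varepsilon=1$. Then $\tau=0$ and $|\int t_\perp|=\int|t_\perp|$, so $R$ is again flat.

Finally let $r=0$. The endpoint map is a submersion at $R$, so $R$ is an $H^1$ limit of shapes with $r>0$. Their flat competitors are bounded in $H^1$, and a weak limit proves the inequality. $\square$

**Proof of Theorem 2:** Differentiating $\nabla\Gamma^T\nabla\Gamma=\mathrm{Id}$ shows that all second derivatives of $\Gamma$ are normal to the strip. For almost every $\eta$, the fibre $R(\cdot,\eta)$ is a cable in $\mathcal L$ with endpoint position $\Delta$. It has $\rho=|\Gamma_{ss}|^2$ and $\tau^2=|\Gamma_{s\eta}|^2$. The mixed derivative occurs twice in $|\nabla^2\Gamma|^2$, so
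$$\mathcal W=\int_0^w\mathcal E_2\big(R(\cdot,\eta)\big)\,d\eta+\iint|\Gamma_{\eta\eta}|^2. \tag{23}$$
Theorem 1(a) gives $\mathcal W\ge w\,\mathcal E_{\rm pl}(\Delta)$. Since $\Delta\cdot e_1=0$, the cylinder over a planar minimizer attains this value.

Equality forces $\Gamma_{\eta\eta}=0$, so $\Gamma=\gamma(s)+\eta g(s)$. Since $|\gamma'+\eta g'|=1$ for all $\eta\in(0,w)$, we get $g'=0$ and $g=e_1$. The curve $\gamma$ is planar and minimizes bending energy in its class, so it is an elastica. $\square$

Let $k_c\approx0.909$ be the figure-eight modulus, defined by $2E=K$.

**Corollary 1:** *Take an arc of an inflectional elastica with modulus $0<k\le k_c$ and length at most one full period. Its endpoint tangents need not be equal. For $C\ge2$, this untwisted arc minimizes $\mathcal E_C$ among cables with the same length, endpoint positions, end frames and homotopy class of frames. The cylinder over it minimizes $\mathcal W$ among strips with the same clamped edges whose fibres lie in that class.*

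**Proof:** For $0<d<L$, minimize $\int\phi'^2$ over $L$-periodic $\phi$ with $|\int e^{i\phi}|\le d$. A minimizer is a pendulum oscillation under a nonzero force $n=-\beta\Delta$, with $\beta>0$. It consists of $j$ full periods of an elastica with $2E/K-1=d/L$.

This equation determines $k$ uniquely, and every $k\in(0,k_c)$ occurs. At fixed $k$ and $L$ the energy is proportional to $j^2$, so $j=1$. Thus every full period with $k<k_c$, at any phase, attains $\mathcal E_{\rm pl}$. Letting $d\to0$ gives the same for $k_c$.

By Theorem 1(a), these full periods minimize $\mathcal E_C$ in $\mathcal L$. A better competitor for a sub-arc could be spliced into a full period, so the sub-arcs are minimizers too. The statement for strips follows from (23). $\square$

**Remark:** The steering scheme of [1] uses arcs with $k\le0.855$ and length at most one full period. Corollary 1 covers all of them, apart from the straight cable, which has zero energy.

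## VI. Representative Examples

**Example 1, the figure eight (proof of Theorem 1(b)):** Let $\gamma$ be the figure-eight elastica, starting at an inflection point placed at the origin. By the proof of Corollary 1, its energy is $\mathcal E_{\rm pl}(0)$. It is an equilibrium for every $C$, with $M=t\times t'=n\times\gamma$.

Take the variation $\omega=\gamma$, which vanishes at both ends. It preserves $\Delta$ to first order, because the two lobes have opposite signed areas and so $\int\gamma\times t=0$. Equation (12) gives
$$Q(\gamma)=CL-2\int_0^LM\cdot(\gamma\times t)\,ds=CL+2\int_0^L\gamma\cdot t'\,ds=(C-2)L.$$
For $C<2$, some nearby shape with $\Delta=0$ therefore has less energy. This is the instability found by Ivey and Singer [7]. $\square$

**Example 2, round cables:** A round isotropic cable with nonnegative Poisson ratio has $C\le1$. Take $L=1$ and the one-turn helix of Lemma 1, with $|\Delta|=1-x$ and $|\tau|=2\pi x$. It lies in $\mathcal L$, and its energy is
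$$4\pi^2\big(2x+(C-1)x^2\big)\le8\pi^2x.$$
Let $\phi$ be a flat shape with the same $\Delta$, and let $\bar\phi$ be its mean. Wirtinger's inequality gives
$$\int\phi'^2\ge4\pi^2\int(\phi-\bar\phi)^2>8\pi^2\int\big(1-\cos(\phi-\bar\phi)\big)\ge8\pi^2x.$$
So at every endpoint distance below $L$, there is a hand position at which no flat shape of a round cable has least energy.

## VII. Conclusion

This paper compared planar and spatial shapes of weightless objects held by two hands of equal orientation, in the twist class of the straight object. Flat shapes have least energy at all hand positions exactly when the stiffness ratio is at least two. A non-stretchable strip reaches this ratio because the mixed derivative is counted twice in its bending energy. When its clamped edges have no sideways offset, planar elastica therefore give its exact three-dimensional minimizers, at any width.

Three questions remain. The first is whether the result persists under gravity, where (5) no longer holds. The second concerns hands that rotate about their line contacts, beyond the arcs covered by Corollary 1. The third is to find, for each $C<2$, the hand positions at which flat shapes still have least energy.

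## Appendix A: Elliptic Function Details

We have $\sigma'^2=-4P(\sigma)$ and $\sigma''=-2P'(\sigma)$. Expanding the cubic $P$ about $\lambda$ gives
$$\frac{P'(\lambda)}{\sigma-\lambda}+\frac{2P(\lambda)}{(\sigma-\lambda)^2}=\sigma-\lambda+\frac12\Big(\frac{\sigma'}{\sigma-\lambda}\Big)'. \tag{24}$$
Integrating at $\lambda=0$ gives $I(0)=\int_0^Lk'^2/\sigma$.

**Verification of (17):** The left side of (24) is the $u$-derivative of $\sqrt{P(\lambda)}/(\sigma-\lambda)$. Hence
$$\frac d{du}\int_0^L\frac{\sqrt{P(\lambda)}}{|\sigma-\lambda|}ds=I(\lambda).$$
The integral tends to $0$ as $\lambda\to0$.

Now let $\lambda$ approach a root $e\in\{k'^2,1\}$ from the side where $P>0$. Near a point $s_0$ with $\sigma(s_0)=e$,
$$|\sigma-\lambda|\sim|\lambda-e|+|P'(e)|(s-s_0)^2,\qquad P(\lambda)\sim|P'(e)|\,|\lambda-e|.$$
Each such point contributes $\pi$ in the limit. In Type II there are one minimum and two maxima. So the limits are $\pi$ at $k'^2$ and $2\pi$ at $1$, which proves (17).

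**Verification of (14):** Let $\theta'=\sqrt{P(\lambda)}/|\sigma-\lambda|$. The same expansion of $P$ shows that $g=\sqrt{|\sigma-\lambda|}\,\sin\theta$ solves Lamé's equation
$$g''=(1+k'^2-2\sigma-\lambda)\,g.$$
For $\lambda=k'^2$ this equation has the solution $\operatorname{cn}$, and for $\lambda=1$ it has the solution $\operatorname{sn}$. Both have zeros spaced $2K$ apart.

By Sturm's comparison theorem, a solution with $\lambda<k'^2$ that vanishes at a zero of $\operatorname{cn}$ has no further zero within distance $2K$. A solution with $\lambda>1$ that vanishes at a zero of $\operatorname{sn}$ vanishes again at distance less than $2K$. Choosing $\theta=0$ at the initial zero gives (14).

**The bound in Step 3:** Put $F=E-(1-k)K$. The standard formulas for $dE/dk$ and $dK/dk$ give $dF/dk=E/(1+k)$. So $F/(1+k)$ has derivative $(1-k)K/(1+k)^2>0$. It tends to $1/2$ as $k\to1$, and is therefore at most $1/2$.

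## Appendix B: The Darboux Transformation

Let $b(\zeta_0)=0$ with $\zeta_0\notin\mathbb R$. Write $-\frac i2\widehat\Omega_\zeta=\zeta J+U$, where $J=-\frac i2\widehat e_3$. The vector $g=\Phi(s,\zeta_0)^{-1}(1,0)^T$ solves $g'=-(\zeta_0J+U)g$. It is parallel to $(1,0)^T$ at both ends. The orthogonal vector $(-\bar g_2,\bar g_1)^T$ solves the same system at $\bar\zeta_0$.

Let $H(s)$ be the matrix with these two eigenvectors and with eigenvalues $\zeta_0,\bar\zeta_0$. Then $H(0)=H(L)=\operatorname{diag}(\zeta_0,\bar\zeta_0)$. Testing on the eigenvectors gives, with matrix commutators,
$$H'=[H,U]-[J,H]H. \tag{25}$$
The matrix $\tilde U=U+[J,H]$ is off-diagonal and skew-Hermitian, so it defines a smooth curvature $\tilde\psi$. By (25), the corresponding fundamental matrix is
$$\tilde\Phi(s,\zeta)=(\zeta-H(0))\,\Phi(s,\zeta)\,(\zeta-H(s))^{-1}.$$
At $s=L$ this gives $\tilde a=a$ and $\tilde b=b\,(\zeta-\bar\zeta_0)/(\zeta-\zeta_0)$.

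Equation (25) and cyclicity of the trace also give
$$\operatorname{tr}\tilde U^2-\operatorname{tr}U^2=2\operatorname{tr}(JH').$$
Since $\operatorname{tr}U^2=-|\psi|^2/2$ and $H(0)=H(L)$, we obtain $\int|\tilde\psi|^2=\int|\psi|^2$. Applying the construction at $\zeta_0$ and at $\bar\zeta_0$ gives the curvatures $\psi_\pm$ of Lemma 2.

## References

[1] A. Levin, E. D. Rimon and A. Shapiro, "Steering flexible linear objects in planar environments by two robot hands using Euler's elastica solutions," arXiv:2501.02874, 2025.

[2] Yu. L. Sachkov, "Conjugate points in Euler's elastic problem," *J. Dynamical and Control Systems*, vol. 14, pp. 409–439, 2008.

[3] Yu. L. Sachkov and E. F. Sachkova, "Exponential mapping in Euler's elastic problem," arXiv:1303.1746, 2013.

[4] T. Miura and G. Wheeler, "Uniqueness and minimality of Euler's elastica with monotone curvature," arXiv:2402.12771, 2024.

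[5] J. H. Maddocks, "Stability of nonlinearly elastic rods," *Arch. Rational Mech. Anal.*, vol. 85, pp. 311–354, 1984.

[6] T. Bretl and Z. McCarthy, "Quasi-static manipulation of a Kirchhoff elastic rod based on a geometric analysis of equilibrium configurations," *Int. J. Robotics Research*, vol. 33, pp. 48–68, 2014.

[7] T. A. Ivey and D. A. Singer, "Knot types, homotopies and stability of closed elastic rods," *Proc. London Math. Soc.*, vol. 79, pp. 429–450, 1999. Theorem number as in arXiv:math/9901131.

[8] M. Cicalese, M. Ruf and F. Solombrino, "On global and local minimizers of prestrained thin elastic rods," arXiv:1606.04524, 2016.

[9] G. Friesecke, R. D. James and S. Müller, "A theorem on geometric rigidity and the derivation of nonlinear plate theory from three-dimensional elasticity," *Comm. Pure Appl. Math.*, vol. 55, pp. 1461–1506, 2002.

[10] E. L. Starostin and G. H. M. van der Heijden, "Equilibrium shapes with stress localisation for inextensible elastic Möbius and other strips," *J. Elasticity*, vol. 119, pp. 67–112, 2015.

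[11] T. Yu and J. A. Hanna, "Bifurcations of buckled, clamped anisotropic rods and thin bands under lateral end translations," *J. Mech. Phys. Solids*, vol. 122, pp. 657–685, 2019.

[12] J. Langer and D. A. Singer, "Lagrangian aspects of the Kirchhoff elastic rod," *SIAM Review*, vol. 38, pp. 605–618, 1996.

[13] A. Sym, "Soliton surfaces and their applications," in *Geometric Aspects of the Einstein Equations and Integrable Systems*, Lecture Notes in Physics, vol. 239, Springer, 1985.

[14] V. B. Matveev and M. A. Salle, *Darboux Transformations and Solitons*. Springer, 1991.

[15] E. T. Whittaker and G. N. Watson, *A Course of Modern Analysis*, 4th ed. Cambridge University Press, 1927.

[16] T. Miura and K. Yoshizawa, "General rigidity principles for stable and minimal elastic curves," arXiv:2301.08384, 2023.
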